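\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Identifying Mixtures from Moments on the Hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
A location mixture of $H$ normal distributions with known variance is determined by its moments up to degree $2H-1$, because these moments are polynomials in the locations. The moments of a von Mises-Fisher distribution on the hypersphere $S^m$ depend transcendentally on its concentration, and the classical argument does not apply. We prove that, in every dimension, a mixture of $H$ von Mises-Fisher distributions with unknown weights, mean directions and concentrations is nevertheless determined by its moments up to degree $2H-1$, and that this degree cannot be lowered. For bounded concentrations, the same moments control the uniform distance between two mixtures linearly, without any separation of the components.
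\end{abstract}

\section{Introduction}
The method of moments is the oldest way of fitting a finite mixture, and the first thing it requires is that finitely many moments determine the mixture. For normal distributions this is well understood. With $H$ components and a known common variance, the moments up to degree $2H-1$ suffice \citep{lindsay1989, wu2020}. For bounded means they also determine the Hellinger distance between two mixtures up to a constant factor \citep{doss2023}. With unequal variances on the line, $4H-2$ moments suffice \citep{moitra2010}. More generally, some finite number suffices for any family whose moments are polynomials in the parameters \citep{belkin2010}.
\\\\
For directional data, which lie on $S^m := \{x \in \R^{m+1} : |x| = 1\}$, the usual component is the von Mises-Fisher distribution. Its density is
$$ f_{m+1}(x;\mu,\kappa) = c_{m+1}(\kappa) \exp(\kappa \ip{x}{\mu}), \quad x \in S^m, $$
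with mean direction $\mu \in S^m$, concentration $\kappa \ge 0$ and normalizing constant $c_{m+1}(\kappa)$. The value $\kappa = 0$ gives the uniform distribution. By a mixture with $H$ components we mean a density
\begin{equation}
\label{mix}
f(x) = \sum_{h=1}^{H} \pi_h f_{m+1}(x;\mu_h,\kappa_h), \qquad \pi_h \ge 0, \quad \sum_{h=1}^{H} \pi_h = 1 .
\end{equation}
Its mixing measure is the measure $\sum_h \pi_h \delta_{\kappa_h \mu_h}$ on $\R^{m+1}$.
\\\\
These mixtures are a standard tool for clustering \citep{banerjee2005}, and \cite{ng2020} showed that they approximate every continuous density on $S^m$ uniformly as $H$ grows. That proof treats the von Mises-Fisher density as a convolution kernel, which acts on the spherical harmonics of each degree by a scalar. This point of view suggests a question about fixed $H$. How many degrees of the spherical harmonic expansion, or equivalently how many moments, does it take to determine a mixture with $H$ components?
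\\\\
If all components share a known concentration, one can divide by the eigenvalues of the kernel and obtain a classical moment problem for the mean directions. When the concentrations are unknown and unequal, each component has its own sequence of eigenvalues. These are ratios of Bessel functions, and they cannot be divided out. The mixtures (\ref{mix}) are known to be identifiable \citep{fraser1981, kent1983, holzmann2004}, but those results take the whole distribution as given. On the circle, \cite{lacour2022} use four Fourier coefficients to study the identifiability of a mixture of two rotated copies of one density. We are not aware of any explicit degree that has been shown to suffice for general $H$, even on the circle.
\\\\
In this paper we show that the exact answer is $2H-1$ for every $m \ge 1$. We also show that the determination is Lipschitz in the uniform norm. Consequently, matching the moments of an arbitrary continuous density up to degree $2H-1$ yields, up to a constant factor, its best uniform approximation by $H$ components of bounded concentration.
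\\\\
The proof depends on the dimension. For $m \ge 3$ there are enough harmonic polynomials to isolate the components that lie on one axis. For $m=1$ we use the argument principle for the pseudo-analytic functions of \cite{bers1953}. Neither method works on the ordinary sphere $S^2$. There the problem turns out to be governed by a vanishing theorem from the theory of magnetic monopoles \citep{hitchin1983}, of which we prove the required form directly.
\\\\
Section \ref{sec:background} fixes notation and collects the classical facts that we use. The results are stated in Section \ref{sec:main}, and Section \ref{sec:proof} contains the proofs.

\section{Background}
\label{sec:background}
The facts about spherical harmonics used in this paper can be found in \cite{dai2013}. Let $d\omega_m$ be the surface measure on $S^m$ and $\omega_m$ its total mass. We write
$$ \|F\|_{m,\infty} := \sup_{x \in S^m} |F(x)|, \qquad \|F\|_{m,2} := \bigg( \frac{1}{\omega_m} \int_{S^m} |F|^2 \, d\omega_m \bigg)^{1/2} . $$
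The inner product $\ip{\cdot}{\cdot}$ is extended to complex vectors \emph{bilinearly}. The conjugate transpose of a complex vector $z$ is $z^*$.
\\\\
Let ${\cal H}_l^m$ be the space of spherical harmonics of degree $l$, and let $F^{(l)}$ be the component of $F$ in this space. Let $\Pi_L$ be the space of restrictions to $S^m$ of real polynomials of degree at most $L$. The orthogonal projection of a real function $F$ onto $\Pi_L$ is $P_L F := \sum_{l \le L} F^{(l)}$. Thus two densities $f$ and $g$ have the same moments up to degree $L$ if and only if $P_L f = P_L g$.
\\\\
For $\theta \in \R^{m+1}$ put $E_\theta(x) := \exp \ip{\theta}{x}$. If $Y$ is a homogeneous harmonic polynomial of degree $l$, the Funk-Hecke formula gives
\begin{equation}
\label{funk}
\int_{S^m} Y E_\theta \, d\omega_m = (2\pi)^{\nu+1} \, \frac{I_{l+\nu}(|\theta|)}{|\theta|^{l+\nu}} \, Y(\theta), \qquad \nu = \frac{m-1}{2},
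\end{equation}
where $I_{l+\nu}$ is the modified Bessel function. The factor in front of $Y(\theta)$ is a positive real-analytic function of $\theta \in \R^{m+1}$.
\\\\
To deal with components that collide, we allow polynomial coefficients. An \emph{exponential polynomial of order $n$} on $S^m$ is an expression
\begin{equation}
\label{exppoly}
F = \sum_{a} p_a E_{\theta_a}, \qquad p_a \in \Pi_{n_a - 1}, \quad n_a \ge 1, \quad \sum_a n_a = n,
\end{equation}
in which the points $\theta_a \in \R^{m+1}$ are distinct. For the analogous functions of one variable we need the following classical facts. The first two are in \citet[Part V, Chapter 1]{polya1976}. The third follows by testing against the polynomial whose roots are the sign changes.

\begin{lemma}
\label{classical}
Let $g(u) = \sum_a g_a(u) e^{s_a u}$, where $s_1 < s_2 < \cdots$ are real and the $g_a$ are real polynomials, not all zero, with $\deg g_a < n_a$.
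\begin{enumerate}
\item The function $g$ has at most $\sum_a n_a - 1$ real zeros.
\item If the $g_a$ are constants, the number of real zeros of $g$ is at most the number of sign changes in the sequence $g_1, g_2, \ldots$.
\item If $g$ is orthogonal to all polynomials of degree less than $L$ with respect to a positive integrable weight on $(-1,1)$, then $g$ changes sign at least $L$ times in $(-1,1)$.
\end{enumerate}
\end{lemma}

\section{Main Results}
\label{sec:main}
Our first result gives the number of moments that determine a mixture of the form (\ref{mix}). It places no restriction on the weights, mean directions or concentrations.

\begin{theorem}
\label{ident}
Let $m \ge 1$, and let $f$ and $g$ be von Mises-Fisher mixtures on $S^m$ with $H$ and $H'$ components. If their moments agree up to degree $H+H'-1$, then they have the same mixing measure. In particular, among mixtures with $H$ components, each is determined by its moments up to degree $2H-1$.

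This degree is the least possible: for all $m, H \ge 1$ there are two different mixtures with $H$ components whose moments agree up to degree $2H-2$.
\end{theorem}

The difference of two mixtures is a linear combination of the functions $E_\theta$. The second result says that such a combination is controlled on the whole sphere by its harmonics of low degree.

\begin{theorem}
\label{stable}
For all $m, n \ge 1$ and $R > 0$ there is a constant $C = C(m,n,R)$ such that every function $F = \sum_{k=1}^{n} c_k E_{\theta_k}$ with $c_k \in \R$ and $|\theta_k| \le R$ satisfies
$$ \|F\|_{m,\infty} \le C \, \|P_{n-1} F\|_{m,2} . $$
\end{theorem}

The constant does not depend on the coefficients or on the distances between the $\theta_k$. It must depend on $R$, as the case $n=1$ shows. We obtain it by compactness and do not estimate its size.
\\\\
Let ${\cal M}$ be the compact set of mixtures with $H$ components and all concentrations at most $R$. Theorem \ref{stable} has the following consequence for the approximation problem of \cite{ng2020}.

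\begin{corollary}
\label{nearbest}
Let $f$ be any continuous density on $S^m$, let $q \in \Pi_{2H-1}$, and let $\hat f$ minimize $\|P_{2H-1} g - q\|_{m,2}$ over $g \in {\cal M}$. Then, with $C = C(m,2H,R)$,
$$ \|\hat f - f\|_{m,\infty} \le (1+2C) \min_{g \in {\cal M}} \|g - f\|_{m,\infty} + 2C \, \|q - P_{2H-1} f\|_{m,2} . $$
\end{corollary}

For $q = P_{2H-1} f$ the last term vanishes. If $q$ is instead computed from the empirical moments of $N$ independent observations from $f$, the last term has expectation $O(N^{-1/2})$ uniformly in $f$, since the coefficients of $q$ are averages of bounded random variables. The method of moments therefore estimates the densities in ${\cal M}$ at the rate $N^{-1/2}$ in the uniform norm, uniformly over ${\cal M}$.

\section{Proofs of Theorems 1 and 2}
\label{sec:proof}
We prove five lemmas and then deduce the results of Section \ref{sec:main}. Lemma \ref{circle} treats the circle, Lemmas \ref{vanishing} and \ref{sphere} treat $S^2$, Lemma \ref{high} treats higher dimensions, and Lemma \ref{cluster} controls colliding components.
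\\\\
On the circle we argue by duality. For $p \in \Pi_{n-1}$ let $U_p(\theta) := \int_{S^1} p E_\theta \, d\omega_1$.

\begin{lemma}
\label{circle}
Let $m=1$ and let $\theta_1, \ldots, \theta_n$ be distinct points with $|\theta_k| \le R$. Then the map $p \mapsto (U_p(\theta_k))_{k=1}^n$ from $\Pi_{n-1}$ to $\R^n$ is onto. Moreover, for each $x \in S^1$ there is $p \in \Pi_{n-1}$ with
$$ U_p(\theta_k) = E_{\theta_k}(x), \quad k = 1, \ldots, n, $$
whose norm $\|p\|_{1,2}$ is bounded by a constant depending only on $n$ and $R$.
\end{lemma}
\begin{proof}
Identify $\theta = (s,t)$ with $s+it$. The functions $U_p$ and $\theta \mapsto E_\theta(x)$ are real-analytic solutions of $\Delta U = U$ on the plane. For any such real solution $U$, the form
$$ e^{s} \big( -\partial_t U \, ds + (\partial_s U - U) \, dt \big) $$
is closed. Write its primitive vanishing at the origin as $e^s V$, and put $W[U] := U + iV$. Since $\partial_s V + V = -\partial_t U$ and $\partial_t V = \partial_s U - U$, the function $W = W[U]$ solves
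\begin{equation}
\label{vekua}
\partial_s W + i \, \partial_t W = \overline{W} .
\end{equation}
The function $i e^{-s}$ is also a solution.

Let $W \not\equiv 0$ be a real-analytic solution of (\ref{vekua}) with a zero at $\theta_0$. The lowest homogeneous term of its Taylor series at $\theta_0$ is annihilated by $\partial_s + i\partial_t$, so it equals $c(\theta - \theta_0)^d$ with $c \ne 0$ and $d \ge 1$. Hence every zero is isolated and has positive index. The winding number of $W$ along a circle free of zeros is therefore at least the number of zeros inside that circle.

Consider the real vector space
$$ {\cal W} := \{ W[U_p] + i \lambda e^{-s} : p \in \Pi_{n-1}, \ \lambda \in \R \} . $$
By (\ref{funk}), if $p \ne 0$ then the restriction of $U_p$ to any circle $|\theta| = r > 0$ is a nonzero trigonometric polynomial of degree at most $n-1$. In particular ${\cal W}$ has dimension $2n$, and we give it the norm $\|p\|_{1,2} + |\lambda|$. We claim that a nonzero $W \in {\cal W}$ has winding number at most $n-1$ along every circle $|\theta| = r$ free of zeros. If $p = 0$, the winding number is $0$. If $p \ne 0$, then $\mathrm{Re}\, W = U_p$ has at most $2n-2$ zeros on the circle, whereas a closed curve with winding number $d$ meets the imaginary axis at least $2d$ times. This proves the claim.

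It follows that a nonzero element of ${\cal W}$ has at most $n-1$ zeros. Evaluation at $\theta_1, \ldots, \theta_n$ is thus an injective real-linear map from ${\cal W}$ to $\C^n$, and by dimension it is bijective. Taking real parts gives the first assertion.

For the second, let $T_x := W[U]$ for $U(\theta) = E_\theta(x)$. These functions are bounded on compact sets, uniformly in $x$. It suffices to bound the norm of the element of ${\cal W}$ that interpolates $T_x$ at the $\theta_k$. Suppose that along some sequence of point sets and points $x_j$ the interpolants $W_j$ satisfy $\|W_j\| \to \infty$. Along a subsequence, the solutions $(W_j - T_{x_j})/\|W_j\|$ of (\ref{vekua}) converge locally uniformly to some $W \in {\cal W}$ of norm $1$. Choose $r > R$ such that $W$ has no zero on $|\theta| = r$. For large $j$, the function $W_j - T_{x_j}$ has no zero on this circle and has the same winding number as $W$, which is at most $n-1$. But it has $n$ zeros inside the circle, a contradiction.
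\end{proof}

For $m=2$ we lift functions from $S^2$ to the unit sphere $S^3 \subset \C^2$. For $v \in \C^3$ let
$$ v \cdot \sigma = v_1 \sigma_1 + v_2 \sigma_2 + v_3 \sigma_3 := \begin{pmatrix} v_3 & v_1 - i v_2 \\ v_1 + i v_2 & -v_3 \end{pmatrix}, $$
so that $\sigma_\alpha \sigma_\beta + \sigma_\beta \sigma_\alpha = 2\delta_{\alpha\beta} I$. The Hopf map sends $z \in S^3$ to the point $x = x(z) \in S^2$ with $x_\alpha = z^* \sigma_\alpha z$. It satisfies $x \cdot \sigma = 2zz^* - I$, and its fibres are the circles $\{e^{i\tau} z : \tau \in \R\}$. A function $G$ on $S^3$ has \emph{weight} $d$ if $G(e^{i\tau} z) = e^{id\tau} G(z)$. Functions of weight $0$ are identified with functions on $S^2$. Put
$$ \hat z := (-\bar z_2, \bar z_1), \qquad Z := \bar z_1 \frac{\partial}{\partial z_2} - \bar z_2 \frac{\partial}{\partial z_1}, \qquad \zeta_\alpha := Z x_\alpha = z^* \sigma_\alpha \hat z . $$
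The vectors $z, \hat z$ form an orthonormal basis of $\C^2$. The real and imaginary parts of $Z$ generate rotations of $S^3$, so $\int_{S^3} ZG \, d\omega_3 = 0$ for smooth $G$. The operator $Z$ annihilates $\bar z$, and hence also $\hat z$ and $\zeta$. Applying it twice to $\ip{x}{x} = 1$ gives
\begin{equation}
\label{null}
\ip{x}{\zeta} = \ip{\zeta}{\zeta} = 0 .
\end{equation}
It lowers the weight by $2$, and its conjugate $\bar Z$ raises the weight by $2$. Up to conventions, these are the operators of \cite{newman1966}.
\\\\
The next lemma is a differential version of the vanishing theorem for line bundles on the spectral curve of a monopole, which goes back to \cite{hitchin1983}. Spectral curves attached to finitely many points of $\R^3$ are studied by \cite{bielawski2007} and \cite{braden2022}, and related solutions of the Dirac equation by \cite{lamy2015}. The idea of using the positivity of the monopole Laplacian comes from that theory. We need the case of repeated points, and give a proof that requires no algebraic geometry.

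\begin{lemma}
\label{vanishing}
Let $d \ge 1$ and let $\theta_1, \ldots, \theta_d \in \R^3$, not necessarily distinct. If a smooth function $G$ of weight $d$ on $S^3$ satisfies
\begin{equation}
\label{kernel}
\prod_{k=1}^{d} \big( Z - \ip{\theta_k}{\zeta} \big) \, G = 0,
\end{equation}
then $G = 0$.
\end{lemma}
\begin{proof}
The factors in (\ref{kernel}) commute, because $Z\zeta = 0$. For $v \in \R^3$ the matrix $|v| I + v \cdot \sigma$ is positive semidefinite of rank at most one. It therefore equals $uu^*$ for a vector $u = u(v) \in \C^2$ that is unique up to a phase. We have $|u|^2 = 2|v|$ and $(v \cdot \sigma) u = |v| u$, and for $z \in S^3$
\begin{equation}
\label{factor}
\ip{v}{\zeta} = (z^* u)(u^* \hat z), \qquad |u^* \hat z|^2 = |v| - \ip{v}{x} .
\end{equation}
For $y \in \R^3$ put $u_k := u(y - \theta_k)$ and
$$ \varphi(y,z) := e^{-\ip{y}{x}} \prod_{k=1}^{d} z^* u_k, \qquad \psi(y) := \int_{S^3} G(z) \varphi(y,z) \, d\omega_3(z) . $$
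The function $|\psi|^2$ does not depend on the choice of phases. It is continuous on $\R^3$ and vanishes at each $\theta_k$. We show that it vanishes everywhere, and then recover $G$.
\\\\
\emph{Step 1: $|\psi|^2$ is subharmonic away from the $\theta_k$.} Near any $v \ne 0$ we can choose $u(v)$ smoothly. Let $r = |v|$ and $\delta_\alpha := \partial_\alpha u - \sigma_\alpha u/(2r)$. Then
$$ \delta_\alpha u^* + u \delta_\alpha^* = \partial_\alpha (rI + v \cdot \sigma) - \frac{2r\sigma_\alpha + 2 v_\alpha I}{2r} = 0, $$
which forces $\delta_\alpha = i A_\alpha u$ with $A_\alpha$ real and smooth. With $D_\alpha := \partial_\alpha - iA_\alpha$ we obtain
\begin{equation}
\label{single}
D_\alpha u = \frac{\sigma_\alpha u}{2r}, \qquad \sum_{\alpha=1}^{3} D_\alpha^2 u = -\frac{(v \cdot \sigma) u}{2r^3} + \frac{3u}{4r^2} = \frac{u}{4r^2} .
\end{equation}
Expanding $u$ in the basis $z, \hat z$ also gives $z^* \sigma_\alpha u = x_\alpha \, z^* u + \zeta_\alpha \, \hat z^* u$.

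Now fix $z$ and differentiate in $y$. For $1 \le k \le d$ let $\varphi_k = z^* u_k$ and $\lambda_k = 1/(2|y - \theta_k|)$, and let $D^k = \nabla - iA^k$ be the operator just constructed for $u_k$. Let $\varphi_0 = e^{-\ip{y}{x}}$, $\lambda_0 = -1$ and $D^0 = \nabla$. By (\ref{single}), for $0 \le k \le d$,
$$ D^k \varphi_k \in \lambda_k \varphi_k \, x + \C \zeta, \qquad \sum_\alpha (D^k_\alpha)^2 \varphi_k = \lambda_k^2 \varphi_k . $$
By (\ref{null}) it follows that $\ip{D^j \varphi_j}{D^k \varphi_k} = \lambda_j \lambda_k \varphi_j \varphi_k$. The product rule for ${\cal D} := \nabla - i \sum_{k \ge 1} A^k$ then yields
$$ \sum_\alpha {\cal D}_\alpha^2 \varphi = \Lambda^2 \varphi, \qquad \Lambda := \lambda_0 + \lambda_1 + \cdots + \lambda_d . $$
Neither ${\cal D}$ nor $\Lambda$ depends on $z$, so $\psi$ satisfies the same equation. Since the $A^k$ and $\Lambda$ are real,
$$ \Delta |\psi|^2 = 2 \sum_\alpha |{\cal D}_\alpha \psi|^2 + 2 \Lambda^2 |\psi|^2 \ge 0 . $$
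\emph{Step 2: $\psi(y) \to 0$ as $|y| \to \infty$.} Fix a smooth function $\chi_0$ equal to $1$ on $[-1, 1/2]$ and to $0$ on $[3/4, 1]$, and put $\chi(z) := \chi_0(\ip{y}{x}/|y|)$. The derivatives of $\chi$ are bounded independently of $y$. On the support of $\chi$, (\ref{factor}) gives $|u_k^* \hat z|^2 \ge |y|/4 - 2|\theta_k| \ge 1$ for large $|y|$. Hence the function
$$ \Phi := e^{-\ip{y}{x}} \Big/ \prod_{k=1}^{d} u_k^* \hat z $$
is smooth near that support, where it satisfies $Z\Phi = -\ip{y}{\zeta} \Phi$. Multiplying (\ref{kernel}) by $\chi\Phi$ and integrating by parts, we get
$$ \int_{S^3} G \tilde\varphi \, d\omega_3 = 0, \qquad \tilde\varphi := \Phi \prod_{k=1}^{d} \big( \ip{y - \theta_k}{\zeta} - Z \big) \chi . $$
Where $\ip{y}{x} < |y|/2$ we have $\tilde\varphi = \varphi$, by (\ref{factor}). Elsewhere both $\varphi$ and $\tilde\varphi$ are $O(|y|^d e^{-|y|/2})$. Therefore $\psi(y) = \int G(\varphi - \tilde\varphi) \, d\omega_3 \to 0$.

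By Steps 1 and 2 and the maximum principle, $\psi$ vanishes identically.
\\\\
\emph{Step 3: recovery of $G$.} Fix $b \in S^3$ and let $\mu = x(b)$. For complex $t$ with $|t| > T$, where $T$ is large, define
$$ v_k(t) := \mu - \frac{\theta_k}{t}, \qquad b_k(t) := \frac12 \Big( \ip{v_k(t)}{v_k(t)}^{1/2} I + v_k(t) \cdot \sigma \Big) b, $$
using the square root close to $1$. Each $b_k$ is holomorphic in $|t| > T$ and tends to $b$ as $|t| \to \infty$. For real $t > T$ we have $b_k(t) = u_k u_k^* b/(2t)$ with $u_k = u(t\mu - \theta_k)$. Thus the holomorphic function
$$ h(t) := \int_{S^3} G(z) \, e^{-t\ip{\mu}{x}} \prod_{k=1}^{d} z^* b_k(t) \, d\omega_3(z) $$
is a multiple of $\psi(t\mu) = 0$ for real $t > T$. It therefore vanishes on the whole connected region $|t| > T$.

Now let $t \to -\infty$ along the real axis. The probability measures proportional to $e^{-t\ip{\mu}{x}} d\omega_3$ concentrate on the fibre $\{e^{i\tau} b\}$. The rest of the integrand converges uniformly to $G(z)(z^* b)^d$, which equals $G(b)$ on this fibre because $G$ has weight $d$. Hence $G(b) = 0$.
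\end{proof}

The link with moments is that a function on $S^2$ whose harmonics of degree less than $n$ vanish lies in the range of $Z^n$.

\begin{lemma}
\label{sphere}
Let $m=2$ and let $F$ be an exponential polynomial (\ref{exppoly}) of order $n$. If $P_{n-1} F = 0$, then every $p_a$ is zero.
\end{lemma}
\begin{proof}
Put $q_a := \ip{\theta_a}{\zeta}$. We have $(Z - q_a)(p E_{\theta_a}) = E_{\theta_a} Zp$ for every smooth $p$. Also $Z^{n_a} p_a = 0$, since $Z^2 x = 0$. Hence
\begin{equation}
\label{annihilate}
\prod_a (Z - q_a)^{n_a} F = 0 .
\end{equation}

The commutator $Z\bar Z - \bar Z Z$ multiplies a function of weight $d$ by $d$, and on functions of weight $0$ the operator $Z \bar Z$ is the Laplace-Beltrami operator of $S^2$. For $Y \in {\cal H}_l^2$, induction on $k$ therefore gives $Z \bar Z^k Y = (k(k-1) - l(l+1)) \bar Z^{k-1} Y$. Consequently
$$ Z^n \bar Z^n Y = \gamma_l Y, \qquad \gamma_l := (-1)^n \frac{(l+n)!}{(l-n)!}, \quad l \ge n . $$
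Since $F$ is smooth and $P_{n-1} F = 0$, the function $G := \bar Z^n \sum_{l \ge n} \gamma_l^{-1} F^{(l)}$ is smooth, has weight $2n$, and satisfies $Z^n G = F$. By (\ref{annihilate}) it solves (\ref{kernel}) with $d = 2n$, for the list consisting of $n_a$ copies of each $\theta_a$ and $n$ further copies of the origin. Lemma \ref{vanishing} gives $G = 0$, and so $F = 0$.

Suppose that some $p_a$ is nonzero, and let $j$ be the largest integer with $Z^j p_a \not\equiv 0$. Applying $(Z - q_a)^j \prod_{b \ne a} (Z - q_b)^{n_b}$ to $F = 0$ leaves
$$ E_{\theta_a} \prod_{b \ne a} (q_a - q_b)^{n_b} \, Z^j p_a = 0 . $$
By (\ref{factor}), no $q_a - q_b$ vanishes identically. The left side is thus a product of nonzero real-analytic functions on the connected manifold $S^3$, which is a contradiction.
\end{proof}

When $m \ge 3$, the space $\R^{m+1}$ carries two independent complex coordinates, and every polynomial in them is harmonic. This allows us to reduce the problem to one variable.

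\begin{lemma}
\label{high}
The conclusion of Lemma \ref{sphere} also holds for every $m \ge 3$.
\end{lemma}
\begin{proof}
Suppose not. After discarding terms and decreasing $n$, we may assume that all $p_a$ are nonzero. Some $\theta_a$ is nonzero, since otherwise $F$ would be a nonzero element of $\Pi_{n-1}$. Let $\mu$ be its direction, and put
$$ {\cal A} := \{a : \theta_a = s_a \mu \text{ with } s_a \ne 0\}, \qquad {\cal B} := \{b : \theta_b \notin \R\mu\} . $$
Let $r := \sum_{a \in {\cal A}} n_a$ and $r' := \sum_{b \in {\cal B}} n_b \le n - r$.

Write $x = u\mu + x'$ with $x' \perp \mu$. Since $|x'|^2 = 1 - u^2$ on the sphere, for $a \in {\cal A}$ we can expand
$$ p_a(x) = \sum_{h + k < n_a} u^h \, Y_{a,h,k}(x'), $$
where $Y_{a,h,k}$ is a homogeneous harmonic polynomial of degree $k$ on $\mu^\perp$. Let $j$ be the largest $k$ for which one of these polynomials is nonzero.

Choose an orthonormal pair $e_1, e_2$ in $\mu^\perp$ such that $\eta := e_1 + ie_2$ satisfies
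$$ Y_{a,h,j}(\eta) \ne 0 \ \text{ for some } a, h, \qquad \ip{\eta}{\theta_b} \ne 0 \ \text{ for all } b \in {\cal B} . $$
Such a pair exists because the orthonormal pairs form a connected real-analytic manifold when $m \ge 3$, and each condition can be met separately. For the first condition, a homogeneous polynomial that vanishes at all such $\eta$ vanishes on the cone $\ip{\eta}{\eta} = 0$. It is then divisible by $|x'|^2$, which is impossible for a nonzero harmonic polynomial.

Let $e_3$ be a unit vector orthogonal to $\mu, e_1, e_2$, and put $w(x) := \ip{\eta}{x}$ and $v(x) := \ip{\mu + ie_3}{x}$. For $n - r \le L < n - j$, the polynomial
$$ Y_L := w^j \, v^{L - r'} \prod_{b \in {\cal B}} \Big( v - \frac{v(\theta_b)}{w(\theta_b)} \, w \Big)^{n_b} $$
is harmonic and homogeneous of degree $j + L \le n-1$. Hence $\int F Y_L \, d\omega_m = 0$.

We claim that only the terms with $a \in {\cal A}$ contribute to this integral. For $b \in {\cal B}$, formula (\ref{funk}) shows that $\theta \mapsto \int Y_L E_\theta \, d\omega_m$ vanishes to order at least $n_b$ at $\theta_b$. Applying $p_b(\partial_\theta)$ gives $\int Y_L \, p_b E_{\theta_b} \, d\omega_m = 0$. The term with exponent $0$, if there is one, is a polynomial of degree less than $n-r$, and so it is orthogonal to $Y_L$. This proves the claim.

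Next we average over the rotations of the $(e_1, e_2)$-plane, which fix $u$ and $v$ and multiply $w$ by a phase. The polynomial $Y_L$ is $w^j v^L$ plus terms containing higher powers of $w$. Expand each $Y_{a,h,k}$ into monomials in $w$, $\bar w$ and the remaining coordinates of $x'$. Since $k \le j$, the only product that survives the averaging is that of $w^j v^L$ with $\bar w^j$. The coefficient of $\bar w^j$ in $Y_{a,h,j}$ is $2^{-j} Y_{a,h,j}(\eta)$. We conclude that
\begin{equation}
\label{reduced}
\int_{S^m} g(u) \, |w|^{2j} v^L \, d\omega_m = 0, \qquad n - r \le L < n - j,
\end{equation}
where
$$ g(u) := \sum_{a \in {\cal A}} \ \sum_{h < n_a - j} Y_{a,h,j}(\eta) \, u^h e^{s_a u} . $$

Put $x' = \sqrt{1-u^2} \, \xi$ with $\xi \in S^{m-1}$. For any $L \ge 0$ the integral in (\ref{reduced}) equals $\int_{-1}^{1} g(u) Q_L(u) (1-u^2)^{j + (m-2)/2} \, du$, where
$$ Q_L(u) := \sum_{k \le L/2} \binom{L}{2k} u^{L-2k} (u^2 - 1)^k \int_{S^{m-1}} |w(\xi)|^{2j} \ip{e_3}{\xi}^{2k} \, d\omega_{m-1}(\xi) $$
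is a real polynomial of degree exactly $L$. The same integral vanishes when $g$ is replaced by $u^h$ with $h < L$, because the harmonic $w^j v^L$ has higher degree than $u^h \bar w^j$. So the $Q_L$ are the orthogonal polynomials for the weight $(1-u^2)^{j + (m-2)/2}$.

Take the real or the imaginary part of $g$, whichever has a nonzero coefficient, and subtract its orthogonal projection onto the polynomials of degree less than $n-r$. By (\ref{reduced}), the result is orthogonal to all polynomials of degree less than $n-j$. Its coefficients are not all zero, because $s_a \ne 0$. By part 3 of Lemma \ref{classical} it has at least $n-j$ zeros. By part 1 it has at most
$$ (n - r) + \sum_{a \in {\cal A}} \max(n_a - j, 0) - 1 \le n - j - 1 $$
zeros, where we used that $n_a > j$ for some $a \in {\cal A}$. This is a contradiction.
\end{proof}

The last lemma shows that a tight cluster of $k$ components behaves on the sphere like a polynomial of degree less than $k$, however much cancellation there is among them. Fix an integer $s \ge m$, and for smooth $F$ let
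$$ \|F\|_*^2 := \sum_{l \ge 0} (1+l)^{2s} \|F^{(l)}\|_{m,2}^2 . $$
Since $\|F^{(l)}\|_{m,\infty}^2 \le \dim {\cal H}_l^m \cdot \|F^{(l)}\|_{m,2}^2$ and $\dim {\cal H}_l^m = O(l^{m-1})$, the uniform norm is at most a constant times $\|\cdot\|_*$.

\begin{lemma}
\label{cluster}
Let $m \ge 2$, $1 \le k \le s$ and $0 \le \varepsilon \le 1$. If $F$ is a real linear combination of $E_{\theta_1}, \ldots, E_{\theta_k}$ with all $|\theta_h| \le \varepsilon$, then
$$ \|F - P_{k-1} F\|_* \le C \varepsilon \|F\|_* , $$
where $C$ depends only on $m$ and $s$.
\end{lemma}
\begin{proof}
For an orthonormal triple $(x, e_1, e_2)$ in $\R^{m+1}$, let $\partial_\eta$ be the constant-coefficient derivative in the direction $\eta = e_1 + ie_2$. For a smooth function $F$ on $S^m$, the value $\partial_\eta^j F(x)$ does not depend on how $F$ is extended off the sphere. Indeed, two extensions differ by a smooth multiple of $|\cdot|^2 - 1$, and this function and all its $\partial_\eta$-derivatives vanish at $x$, because $\ip{x}{\eta} = \ip{\eta}{\eta} = 0$.

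Let $J_j(F)$ be the average of $|\partial_\eta^j F(x)|^2$ over all orthonormal triples. This quadratic form is invariant under rotations, and the complexified spaces ${\cal H}_l^m$ are inequivalent irreducible representations. By Schur's lemma,
$$ J_j(F) = \sum_{l \ge 0} \beta_{j,l} \|F^{(l)}\|_{m,2}^2 $$
for some numbers $\beta_{j,l}$. To estimate them, take $F(x) = \ip{a}{x}^l$ with $a = (1, i, 0, \ldots, 0)$. This shows that $\beta_{j,l} = 0$ for $l < j$, while for $l \ge j$
$$ \partial_\eta^j F(x) = \frac{l!}{(l-j)!} \, \ip{a}{\eta}^j \ip{a}{x}^{l-j} . $$
For fixed $x$, the average of $|\ip{a}{\eta}|^{2j}$ is positive, since $a$ is not a multiple of $x$. It is continuous in $x$, so it lies between two positive constants. The integrals $M_l := \int |\ip{a}{x}|^{2l} \, d\omega_m$ satisfy $M_1/M_0 \le M_l/M_{l-1} \le 1$, by the Cauchy-Schwarz inequality and the bound $|\ip{a}{x}| \le 1$. Hence, for $j \le s$ and $l \ge j$, the ratio $\beta_{j,l}/(1+l)^{2j}$ lies between two positive constants depending only on $m$ and $s$. In particular,
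$$ \|F - P_{k-1} F\|_*^2 \le C_1 \big( J_k(F) + J_s(F) \big), \qquad \sum_{j < s} J_j(F) \le C_1 \|F\|_*^2 . $$

The function $F$ in the statement is annihilated by $\partial_\eta^{j-k} \prod_{h=1}^{k} (\partial_\eta - \ip{\theta_h}{\eta})$ for every $j \ge k$. Expanding the product gives $|\partial_\eta^j F| \le C_2 \, \varepsilon \sum_{h < j} |\partial_\eta^h F|$ for $k \le j \le s$. We use this for $j = k$ and $j = s$, square and average, and apply the two inequalities above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
Let $n = H + H'$. Collecting equal exponents, we write $f - g = \sum_k c_k E_{\theta_k}$ with at most $n$ distinct points $\theta_k$. Here $c_k$ is $c_{m+1}(|\theta_k|)$ times the difference of the masses that the two mixing measures give to $\theta_k$. By assumption $P_{n-1}(f-g) = 0$. If $m \ge 2$, Lemmas \ref{sphere} and \ref{high} show that all $c_k$ vanish. If $m = 1$, then $\sum_k c_k U_p(\theta_k) = 0$ for all $p \in \Pi_{n-1}$, and the first assertion of Lemma \ref{circle} gives the same conclusion.

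For sharpness, fix $\mu \in S^m$ and any $0 < \kappa_1 < \cdots < \kappa_{2H}$. There are real numbers $c_k$, not all zero, such that $\phi(u) = \sum_{k=1}^{2H} c_k e^{\kappa_k u}$ is orthogonal to $1, u, \ldots, u^{2H-2}$ for the weight $(1-u^2)^{(m-2)/2}$. By parts 3 and 2 of Lemma \ref{classical}, the $c_k$ are nonzero and alternate in sign. Let $F(x) = \phi(\ip{\mu}{x})$. Averaging a polynomial over the orthogonal maps that fix $\mu$ gives, on $S^m$, a polynomial in $\ip{\mu}{x}$ of no greater degree. Hence $P_{2H-2} F = 0$. In particular, the $H$ positive terms and the $H$ negative terms of $F$ have the same total mass. Dividing by this mass expresses a nonzero multiple of $F$ as the difference of two mixtures with $H$ components. These mixtures are different, and their moments agree up to degree $2H-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
First let $m = 1$. By merging terms and adding terms with coefficient zero, we may assume that the $\theta_k$ are distinct. Given $x \in S^1$, take $p$ from Lemma \ref{circle}. Then
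$$ |F(x)| = \Big| \sum_k c_k U_p(\theta_k) \Big| = \Big| \int_{S^1} p F \, d\omega_1 \Big| \le \omega_1 \, \|p\|_{1,2} \, \|P_{n-1} F\|_{1,2}, $$
as required.

Now let $m \ge 2$, and take $s = m + n$ in the definition of $\|\cdot\|_*$. If the theorem fails, there are functions $F_j$ of the stated form with
\begin{equation}
\label{contra}
\|P_{n-1} F_j\|_{m,2} < \|F_j\|_{m,\infty} / j .
\end{equation}
Passing to a subsequence, we may assume that each of the $n$ exponents converges. Let $\theta_a$ be the distinct limits, and let $n_a$ be the number of exponents that tend to $\theta_a$. Then $F_j = \sum_a F_{a,j} E_{\theta_a}$, where $F_{a,j}$ is a combination of $n_a$ exponentials whose exponents tend to $0$. Rescale $F_j$ so that $\max_a \|F_{a,j}\|_* = 1$.

By Lemma \ref{cluster}, $\|F_{a,j} - P_{n_a - 1} F_{a,j}\|_* \to 0$. Since $\Pi_{n_a - 1}$ has finite dimension, along a further subsequence each $F_{a,j}$ converges in $\|\cdot\|_*$ to some $p_a \in \Pi_{n_a - 1}$, and $\max_a \|p_a\|_* = 1$. Thus $F_j$ converges uniformly to $F = \sum_a p_a E_{\theta_a}$, an exponential polynomial of order $n$. By (\ref{contra}), $P_{n-1} F = 0$. Lemmas \ref{sphere} and \ref{high} now force every $p_a$ to be zero, a contradiction.
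\end{proof}

\begin{proof}[Proof of Corollary \ref{nearbest}]
Write $P = P_{2H-1}$ and let $g \in {\cal M}$. By the choice of $\hat f$,
$$ \|P(\hat f - g)\|_{m,2} \le 2 \|Pg - q\|_{m,2} \le 2 \|g - f\|_{m,\infty} + 2 \|Pf - q\|_{m,2} . $$
Theorem \ref{stable} with $n = 2H$ bounds $\|\hat f - g\|_{m,\infty}$ by $C$ times the left side, and the triangle inequality completes the proof.
\end{proof}

\end{document}
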